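\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm,indentfirst}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sol}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bo}{\bm{\omega}}
\DeclareMathOperator{\cone}{cone}

\title{\bf How Many Realizations Certify\\ a Stochastic $R_0$ Tensor?}
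\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random tensor is a stochastic $R_0$ tensor when the homogeneous complementarity problems of its realizations have no common nonzero solution. We ask how many realizations are needed to exhibit this property. This is also the smallest sample size for which a discretized expected residual minimization problem has a nonempty and bounded solution set for all right-hand sides. For matrices of dimension $I\geq22$, we prove that the worst case is exactly $2^{I-2}+I-1$. The same proof shows that the solution sets of linear complementarity problems in $n\geq21$ variables have Helly number $2^{n-1}+n$. For tensors of order $N$ and dimension two, the answer is $N+1$. When both the order and the dimension are at least three, there is no uniform bound, and the worst case among normalized random tensors with margin at least $\delta$ has order $\delta^{-(I-2)/2}$.
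\end{abstract}

\section{Introduction}
Complementarity problems describe optimality conditions and equilibria in many models \cite{CPS}. When their data are random, one vector rarely solves every realization. Chen and Fukushima \cite{CF} therefore proposed expected residual minimization (ERM). For linear complementarity problems (LCPs), they showed that one observation with an $R_0$ coefficient matrix guarantees solutions of the ERM problem and of its discrete approximations. Fang, Chen and Fukushima \cite{FCF} replaced this assumption by the weaker stochastic $R_0$ property. Che, Qi and Wei \cite{CQW} carried both conditions over to tensors, starting from the $R_0$ tensors of Song and Qi \cite{SQ}. Later developments can be found in \cite{DD,DCW,MZQ}.

The first condition concerns one realization, while the second concerns the whole distribution. A computation uses finitely many realizations. It is thus natural to ask: \emph{how many realizations of a stochastic $R_0$ tensor must be kept in order to keep the property?} To our knowledge, this has not been studied, even for matrices.

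The question is of Helly type; see \cite{ADS} for a survey. The closest results are the theorem of Doignon, Bell and Scarf \cite{Doi,Bell,Scarf}, by which a finite system of linear inequalities with no solution in $\mathbb{Z}^n$ has such a subsystem of size at most $2^n$, and its mixed-integer version \cite{AW,Hof}. For polynomial equations, a corresponding bound follows from linear algebra \cite{DPS}. These results do not settle our question, because complementarity involves inequalities as well as equations, and its nonconvex constraints change with the realization. For $I\times I$ matrices, applying Helly's theorem on each face of the simplex gives the bound $I2^{I-1}$, which turns out to be too large by a factor of about $2I$. Our results are the following.
\begin{enumerate}[(1)]
\item For $I\geq22$, every stochastic $R_0$ matrix is certified by at most $2^{I-2}+I-1$ realizations, and this number is attained. In every dimension, the worst case lies between $2^{I-2}+I-1$ and $2^{I-2}+I^2+4I$.
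\item For $n\geq21$, finitely many LCPs in $n$ variables have a common solution whenever any $2^{n-1}+n$ or fewer of them do. This number cannot be lowered.
\item For tensors of order $N$ and dimension two, the worst case is $N+1$. For $N,I\geq3$ it is infinite, even for symmetric tensors, and we find its sharp growth rate in terms of the margin by which the stochastic $R_0$ property holds.
\end{enumerate}

Vectors, matrices and tensors are written as $\bx$, $\bA$ and $\cA$. The order $N$ and the dimension $I$ are at least two. The minimum of two vectors is taken componentwise, $\be_i$ is the $i$th unit vector, and $\cone(X)$ is the set of nonnegative linear combinations of $X$. We put
\[
\Delta=\Big\{\bx\in\R^I_+:\sum_i x_i=1\Big\},\qquad
H_i=\{\bx\in\R^I:x_i=0\},\qquad \Delta_i=\Delta\cap H_i .
\]

Section \ref{sec2} defines the certificate number and relates it to the ERM problem. Section \ref{sec3} treats matrices, and Section \ref{sec4} treats tensors of arbitrary order. Section \ref{sec5} lists some remaining questions.

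\section{Certificates for stochastic $R_0$ tensors}\label{sec2}
Let $T_{N,I}$ be the space of real tensors of order $N$ and dimension $I$, with the Frobenius norm $\|\cdot\|_F$. For $\cA\in T_{N,I}$, write
\[
(\cA\bx^{N-1})_i=\sum_{i_2,\dots,i_N}a_{ii_2\dots i_N}x_{i_2}\cdots x_{i_N}.
\]
The solution set of the homogeneous complementarity problem is the closed cone
\[
\Sol(\cA)=\{\bx\in\R^I_+:\min(\bx,\cA\bx^{N-1})=\mathbf{0}\}.
\]
Following \cite{CQW}, a random tensor $\cA(\cdot)$ is a \emph{stochastic $R_0$ tensor} if no nonzero $\bx$ belongs to $\Sol(\cA(\bo))$ almost surely.

Let $\K\subset T_{N,I}$ be the support of the distribution of $\cA(\cdot)$. We call its elements \emph{realizations}. We call a set of tensors an \emph{$R_0$ family} if no nonzero $\bx\in\R^I_+$ lies in $\Sol(\cA)$ for all its members $\cA$; this is the semi-infinite $R_0$ property of \cite{DD}. For fixed $\bx$, the set $\{\cA:\bx\in\Sol(\cA)\}$ is closed. Hence $\cA(\cdot)$ is a stochastic $R_0$ tensor if and only if $\K$ is an $R_0$ family. By the compactness of $\Delta$, every $R_0$ family contains a finite one.

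\begin{definition}
The certificate number of a stochastic $R_0$ tensor is the least size of an $R_0$ family contained in $\K$. Its supremum over all stochastic $R_0$ tensors with values in $T_{N,I}$ is denoted by $h(N,I)$.
\end{definition}

Every nonempty finite set is the support of a distribution. Thus $h(N,I)$ is the supremum of the sizes of the inclusion-minimal $R_0$ families.

The meaning of this number for the ERM problem comes from the following finite case of the characterization in \cite{CQW,FCF}.

\begin{proposition}\label{prop:erm}
The function
\[
G(\bx)=\frac1m\sum_{k=1}^m\|\min(\bx,\cA_k\bx^{N-1}+\bq_k)\|_2^2
\]
has a nonempty and bounded set of minimizers on $\R^I_+$ for all $\bq_1,\dots,\bq_m$ if and only if $\{\cA_1,\dots,\cA_m\}$ is an $R_0$ family.
\end{proposition}
\begin{proof}
If all $\bq_k$ are zero, the set of minimizers is the cone $\bigcap_k\Sol(\cA_k)$. This proves necessity. Suppose next that $G$ is bounded along a sequence $\bx_j\in\R^I_+$ with $\|\bx_j\|_2\to\infty$ and $\bx_j/\|\bx_j\|_2\to\bv$. Then $(\cA_k\bx_j^{N-1})_i$ is bounded below, and it is bounded if $v_i>0$. Division by $\|\bx_j\|_2^{N-1}$ gives $\bv\in\Sol(\cA_k)$ for all $k$. So for an $R_0$ family, $G$ has compact level sets in $\R^I_+$.
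\end{proof}

\section{Certificate numbers of stochastic $R_0$ matrices}\label{sec3}

\subsection{A lower bound}
The next example adapts the usual extremal example for the Doignon--Bell--Scarf theorem, in which the vertices of a cube are cut off one at a time.

\begin{example}\label{ex}
Let $J_0=\{2,\dots,I-1\}$. Define matrices $\mathbf{B}_j$ for $j\in J_0$, $\mathbf{B}_I$, and $\mathbf{C}_J$ for $J\subset J_0$, each with only one nonzero row, by
\begin{align*}
(\mathbf{B}_j\bv)_j&=v_1-v_j,\qquad (\mathbf{B}_I\bv)_I=v_I,\\
(\mathbf{C}_J\bv)_I&=\sum_{j\in J}(v_1-v_j)+\sum_{j\in J_0\setminus J}v_j-\tfrac12v_1+\big(\tfrac12-|J|\big)v_I .
\end{align*}
A common solution $\bv$ has $v_I=0$ and $v_j\in\{0,v_1\}$ for $j\in J_0$. For $J=\{j\in J_0:v_j=v_1\}$ we get $0\leq(\mathbf{C}_J\bv)_I=-v_1/2$, so $\bv=\mathbf{0}$.

If we delete $\mathbf{B}_j$, $\mathbf{B}_I$ or $\mathbf{C}_J$, then the remaining matrices have the common solution
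\[
\be_1+\tfrac12\be_j,\qquad \be_1+\be_I\qquad\text{or}\qquad \be_1+\sum_{j\in J}\be_j,
\]
respectively. Hence this is a minimal $R_0$ family of size $2^{I-2}+I-1$.
\end{example}

\subsection{Properties of critical systems}
As in Radon's proof of Helly's theorem and in \cite{Hof}, we study the points that satisfy all constraints but one.

\begin{definition}
A critical system is a nonempty finite set $X\subset\R^I_+\setminus\{\mathbf{0}\}$, together with matrices $\bA_\bx\in\R^{I\times I}$ for $\bx\in X$, such that
\begin{enumerate}
\item[{\rm (C1)}] $\by\in\Sol(\bA_\bx)$ for all distinct $\bx,\by\in X$;
\item[{\rm (C2)}] no nonzero vector of $\cone(X)$ lies in all the sets $\Sol(\bA_\bx)$.
\end{enumerate}
\end{definition}

A minimal $R_0$ family gives a critical system of the same size: for each member, choose a nonzero common solution of the other members. In a critical system we have $\bx\notin\Sol(\bA_\bx)$, so no two points of $X$ are proportional.

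Fix a critical system and put $f_{\bx,i}(\bv)=(\bA_\bx\bv)_i$. We say that \emph{row $i$ cuts $\bx$} if $\min(x_i,f_{\bx,i}(\bx))\neq0$. Every point of $X$ is cut by some row. Let
\[
E_i=\{\bx\in X:x_if_{\bx,i}(\bx)\neq0\},\qquad Y=X\setminus\bigcup_{i=1}^IE_i .
\]
By (C1), all the quadratic forms
\begin{equation}\label{quad}
\bv\mapsto v_if_{\bx,i}(\bv),\qquad \bx\in X,\quad 1\leq i\leq I,
\end{equation}
vanish on $Y$. Part (iii) of the next lemma is an elementary count of B\'ezout type.

\begin{lemma}\label{lem1}
Let $V$ be a linear subspace of $\R^I$.
\begin{enumerate}
\item[{\rm (i)}] $|E_i|\leq I$ for all $i$, and hence $|X|\leq|Y|+I^2$.
\item[{\rm (ii)}] If all the forms \eqref{quad} vanish on $V$, then $Y\cap V$ is linearly independent.
\item[{\rm (iii)}] In every case, $|Y\cap V|\leq2^{\dim V-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $\bx,\by\in E_i$, we have $f_{\bx,i}(\by)\neq0$ exactly when $\bx=\by$. So $E_i$ is linearly independent.

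(ii) The points of $Y$ are nonzero and nonnegative. A linear dependence would therefore give a nonzero $\bv\in V$ lying in the cones of two disjoint subsets of $Y$. For each $\bx\in X$, one of these subsets omits $\bx$, so $\bA_\bx\bv\geq\mathbf{0}$ by (C1). Since the forms \eqref{quad} vanish at $\bv$, this contradicts (C2).

(iii) We use induction on $\dim V$, the cases $\dim V\leq1$ being clear. If (ii) applies, then $|Y\cap V|\leq\dim V\leq2^{\dim V-1}$. Otherwise, both linear factors of some form \eqref{quad} are nonzero on $V$. Their kernels are two hyperplanes of $V$ that cover $Y\cap V$, and the induction hypothesis applies to each.
\end{proof}

\begin{lemma}\label{lem2}
Every critical system satisfies $|X|\leq2^{I-2}+I^2+4I$. If $I\geq22$ and $|X|\geq2^{I-2}$, then $|Y\cap H_i|>3\cdot2^{I-4}$ for some $i$.
\end{lemma}
\begin{proof}
Let $L_i$ be the span of $Y\setminus H_i$, and let $C_i=\{\by\in Y:f_{\by,i}(\by)<0\}$. Then $Y=\bigcup_iC_i$ and $C_i\subset H_i$, and every $f_{\bx,i}$ vanishes on $L_i$. We first show that
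\begin{equation}\label{four}
|C_i\cap V|\leq4\quad\text{for every subspace }V\supset L_i\text{ with }\dim(V/L_i)\leq2 .
\end{equation}
Modulo $L_i$, no $\by\in C_i$ is a nonnegative combination of the other points of $C_i$, because $f_{\by,i}$ is negative at $\by$ and nonnegative at the others. On the other hand, among five nonzero vectors in a plane, two consecutive angular gaps have sum at most $4\pi/5$. The vector between these gaps lies in the cone of its two neighbours. This proves \eqref{four}.

Call $i$ \emph{free} if $\dim L_i\leq I-3$. If $i$ is not free, then $|C_i|\leq4$ by \eqref{four}. If at most one index is free, choose $i$ so that no other index is free. Then
\begin{equation}\label{onefree}
|Y|\leq|Y\cap H_i|+4I\leq2^{I-2}+4I .
\end{equation}
If two distinct indices $i,j$ are free, then $Y\subset(H_i\cap H_j)\cup L_i\cup L_j$, and Lemma \ref{lem1}(iii) gives $|Y|\leq2^{I-3}+2\cdot2^{I-4}=2^{I-2}$. The first assertion now follows from Lemma \ref{lem1}(i).

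Let $I\geq22$ and $|X|\geq2^{I-2}$, so that $|Y|\geq2^{I-2}-I^2$. For any two distinct free indices $i,j$, we have
\[
|Y\cap L_i\cap H_j|\geq|Y|-|Y\cap H_i\cap H_j|-|Y\cap L_j|\geq2^{I-4}-I^2>2^{I-5}.
\]
Thus $\dim(L_i\cap H_j)\geq I-3$. It follows that $L_i\subset H_j$ and $\dim(H_j/L_i)=2$, so $|C_i\cap H_j|\leq4$.

Suppose that such a pair $i,j$ exists, and fix it. Any free index $l$ differs from $i$ or from $j$. Hence $|C_l\cap H_i\cap H_j|\leq4$ for every $l$, free or not. This gives $|Y|\leq4I+2\cdot2^{I-4}<2^{I-2}-I^2$, a contradiction. So \eqref{onefree} holds, and
\[
|Y\cap H_i|\geq2^{I-2}-I^2-4I>3\cdot2^{I-4}.\qedhere
\]
\end{proof}

\subsection{The exact value}
To remove the error term in Lemma \ref{lem2}, we show that a large critical system has nearly the structure of a cube inside a coordinate hyperplane. Extra points outside this hyperplane then force points of the cube to be missing.

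\begin{theorem}\label{thm:crit}
If $I\geq22$, then every critical system has at most $2^{I-2}+I-1$ points.
\end{theorem}
\begin{proof}
Suppose that $|X|\geq2^{I-2}+I$. By Lemma \ref{lem2}, after permuting the indices we may assume that
\begin{equation}\label{dense}
|Y\cap H|>3\cdot2^{I-4},\qquad H:=H_I .
\end{equation}
Put $U=X\setminus H$, and rescale the points $\bu\in U$ so that $u_I=1$.

\medskip\noindent\emph{Step 1. On $H$, each row $i<I$ is fixed up to a nonnegative factor.}
Since $|Y\cap H\cap H_i|\leq2^{I-3}$, more than $2^{I-4}$ points of $Y\cap H$ lie outside $H_i$. By Lemma \ref{lem1}(iii), they span a subspace of $H$ of dimension at least $I-2$. Every $f_{\bx,i}$ vanishes on this subspace, so the restrictions $f_{\bx,i}|_H$, $\bx\in X$, are multiples of one linear form. If two nonzero restrictions were negative multiples of each other, then by (C1) all but two points of $Y\cap H$ would lie in their kernel. This would give $|Y\cap H|\leq2^{I-3}+2$, contrary to \eqref{dense}.

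Call $i<I$ \emph{active} if one of these restrictions is nonzero. In that case choose $\bp_i\in X$ such that $w_i:=f_{\bp_i,i}$ is nonzero on $H$. For the other $i<I$, put $w_i=0$. For all $\bx\in X$, $i<I$ and $\bv\in\R^I$ we can then write
\begin{equation}\label{half}
f_{\bx,i}(\bv)=\alpha_{\bx,i}w_i(\bv)+\beta_{\bx,i}v_I,\qquad\alpha_{\bx,i}\geq0 .
\end{equation}
Define
\[
P=\{\bv\in H:\min(v_i,w_i(\bv))=0\text{ for all }i<I\},\qquad Z=X\cap P .
\]
By \eqref{half}, we have $Z\subset Y$. Moreover, a vector $\bv\in P$ belongs to $\Sol(\bA_\bx)$ as soon as $f_{\bx,I}(\bv)\geq0$. Thus (C2) implies that
\begin{equation}\label{star}
\text{no nonzero }\bv\in P\cap\cone(X)\text{ satisfies }f_{\bx,I}(\bv)\geq0\text{ for all }\bx\in X .
\end{equation}

\noindent\emph{Step 2. Almost all points lie in $Z$.}
We claim that a row $i<I$ cuts at most two points. Suppose that it cuts $\bx,\by,\bz$. The linear forms $f$ with $\min(x_i,f(\bx))=0$ constitute a convex cone, which contains $f_{\by,i}$ and $f_{\bz,i}$ but not $f_{\bx,i}$. By symmetry, none of the three forms is a nonnegative combination of the other two. By \eqref{half}, they lie in a closed half-plane. Ordering them by angle, we see that two must lie on its opposite boundary rays, say
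\[
f_{\by,i}(\bv)=\beta v_I,\qquad f_{\bz,i}(\bv)=-\beta'v_I,\qquad\beta,\beta'>0 .
\]
Since row $i$ cuts $\by$, we have $y_I>0$. Then $f_{\bz,i}(\by)<0$, contrary to (C1). This proves the claim.

By (C1), a point of $(X\cap H)\setminus Z$ equals some $\bp_i$ and is cut by row $i<I$. A point of $U$ that is cut by row $I$ belongs to $E_I$. Therefore $|X\setminus Z|\leq2(I-1)+I$. Together with Lemma \ref{lem1}(iii), this gives
\begin{equation}\label{tau}
0\leq\tau:=2^{I-2}-|Z|\leq2I-2 .
\end{equation}
In particular, $|Z|>3\cdot2^{I-4}$, and so $Z$ spans $H$.

\medskip\noindent\emph{Step 3. The cube structure.}
For active $i$, put $\ell_i^0(\bv)=v_i$ and $\ell_i^1(\bv)=w_i(\bv)$. These forms are nonzero on $H$ and nonnegative on $Z$, and their product vanishes on $Z$. Call two active indices equivalent if their unordered pairs $\{\ell_i^0|_H,\ell_i^1|_H\}$ agree after the forms are multiplied by positive scalars. Let $D$ contain one index from each class, and let $m=|D|$. Then
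\begin{equation}\label{P}
P=\{\bv\in H\cap\R^I_+:\min(\ell_i^0(\bv),\ell_i^1(\bv))=0\text{ for all }i\in D\}.
\end{equation}

We claim that for each word $s\in\{0,1\}^D$, the forms $\ell_i^{s_i}|_H$, $i\in D$, are linearly independent. Otherwise choose, over all words $s$, a relation
\[
\sum_{i\in J}c_i\ell_i^{s_i}|_H=0,\qquad c_i\neq0,
\]
with $J\subset D$ nonempty and as small as possible. Since the forms are nonnegative on the spanning set $Z$, both signs occur among the $c_i$.

Suppose that $J=\{i,j\}$. Then $\ell_i^{s_i}|_H$ and $\ell_j^{s_j}|_H$ are positively proportional. The forms $\ell_i^{1-s_i}|_H$ and $\ell_j^{1-s_j}|_H$ are independent, since otherwise they would also be positively proportional and $i,j$ would be equivalent. At each point of $Z$, either $\ell_i^{s_i}$ vanishes or both of these two forms vanish. Lemma \ref{lem1}(iii) gives $|Z|\leq2^{I-3}+2^{I-4}$, a contradiction.

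Suppose that $|J|\geq3$. Split $J$ into $J_1$ and $J_2$ according to the sign of $c_i$, with $a:=|J_1|\leq|J_2|$. Then $a+1<|J|$ and $a\leq(I-1)/2$. The set $Z$ is covered by the subspaces
\[
\{\bv\in H:\ell_i^{t_i}(\bv)=0\text{ for all }i\in J_1\},\qquad t\in\{0,1\}^{J_1}.
\]
Each has codimension $a$ in $H$, by the minimality of $J$. At the points of $Z$ in the subspace with $t=s|_{J_1}$, the relation also forces $\ell_j^{s_j}=0$ for $j\in J_2$. By minimality again, these points lie in a subspace of codimension $a+1$ in $H$. Hence
\[
|Z|\leq(2^a-1)2^{I-2-a}+2^{I-3-a}.
\]
This gives $\tau\geq2^{I-3-a}\geq2^{(I-5)/2}>2I-2$, contrary to \eqref{tau}. The claim is proved.

Consequently, each of the subspaces
\[
V_s=\{\bv\in H:\ell_i^{s_i}(\bv)=0\text{ for all }i\in D\},\qquad s\in\{0,1\}^D,
\]
has dimension $r:=I-1-m$. They cover $Z$. By \eqref{half} and the choice of $D$, all the forms \eqref{quad} vanish on $V_s$. So Lemma \ref{lem1}(ii) shows that $Z\cap V_s$ is linearly independent, and
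\[
\tfrac34\cdot2^{I-2}<|Z|\leq r2^m=r2^{1-r}\cdot2^{I-2}.
\]
It follows that $r\in\{1,2\}$. Thus $I-3\leq m\leq I-2$ and $r2^m=2^{I-2}$.

Let $U'=U\setminus\{\bp_i:i\in D\}$. Every $\bx\in Z\cup U'$ satisfies $\min(\ell_i^0(\bx),\ell_i^1(\bx))=0$ for all $i\in D$. Assign to each such $\bx$ one word $s$, called its \emph{type}, with $\ell_i^{s_i}(\bx)=0$ for all $i\in D$. Let $Z_s$ be the set of points of $Z$ of type $s$, and put
\[
T=\{s\in\{0,1\}^D:|Z_s|<r\}.
\]
If $s\notin T$, then $Z_s=Z\cap V_s$ is a basis of $V_s$. We have $\sum_s(r-|Z_s|)=\tau$, and (C1) and \eqref{P} give $X=Z\cup U'\cup\{\bp_i:i\in D\}$. Therefore
\begin{equation}\label{count}
|T|\leq\tau,\qquad|U'|\geq|X|-|Z|-m\geq\tau+2 .
\end{equation}

\noindent\emph{Step 4. Two points of $U'$ force missing points of $Z$.}
Let $\bu,\bu'\in U'$ be distinct, and put $\bd=\bu'-\bu\in H\setminus\{\mathbf{0}\}$. We prove that, for every word $s$,
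\begin{equation}\label{key}
\ell_i^{s_i}(\bd)\geq0\text{ for all }i\in D\quad\Longrightarrow\quad
s\text{ is within Hamming distance one of }T .
\end{equation}
Suppose that $s$ satisfies the hypothesis, and that neither $s$ nor any of its neighbours lies in $T$. For each $i\in D$, choose $\by_i\in Z$ whose type differs from $s$ exactly at $i$. Then $\ell_j^{s_j}(\by_i)=0$ for $j\neq i$. Also $\ell_i^{s_i}(\by_i)>0$, because $\by_i\notin Z_s=Z\cap V_s$. So there are $\lambda_i\geq0$ with $\bd-\sum_i\lambda_i\by_i\in V_s$. Expanding this vector in the basis $Z_s$ and collecting the negative coefficients, we obtain
\[
\bd=\mathbf{a}-\mathbf{b},\qquad
\mathbf{b}=\sum_{\bz\in B}\gamma_\bz\bz,\qquad
\mathbf{a}\in\cone(Z\setminus B),
\]
where $B\subset Z_s$ and all $\gamma_\bz>0$.

We use two facts. First, \eqref{P} gives $V_t\cap\cone(Z)\subset P$ for every word $t$. Second, $f_{\bz,I}(\bd)=0$ for all $\bz\in Z$, because $\bu,\bu'\in\Sol(\bA_\bz)$ and $u_I=u'_I=1$.

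If $B\neq\emptyset$, then $\mathbf{b}$ is a nonzero vector of $V_s\cap\cone(Z)$. For $\bx\in X\setminus B$, (C1) gives $f_{\bx,I}(\mathbf{b})\geq0$. For $\bx\in B$, we have $f_{\bx,I}(\mathbf{b})=f_{\bx,I}(\mathbf{a})\geq0$. This contradicts \eqref{star}.

If $B=\emptyset$, then $\bd\in\cone(Z)$. Let $t$ be the type of $\bu'$. For $i\in D$, both terms on the right of $0=\ell_i^{t_i}(\bu)+\ell_i^{t_i}(\bd)$ are nonnegative, so $\bd\in V_t$. The number $f_{\bx,I}(\bd)$ is zero for $\bx\in Z$, and it is nonnegative for $\bx\in X\setminus Z$ by (C1). This again contradicts \eqref{star}, and \eqref{key} is proved.

\medskip\noindent\emph{Step 5. The final count.}
Let $\bu\in U'$ have type $s$. By \eqref{count} there is another point $\bu'\in U'$, and
\begin{equation}\label{own}
\ell_i^{s_i}(\bu'-\bu)=\ell_i^{s_i}(\bu')\geq0\qquad\text{for all }i\in D .
\end{equation}
By \eqref{key}, the type of every point of $U'$ is thus within distance one of $T$. Since $|U'|>|T|$, there are distinct $\bu,\bu'\in U'$ whose types $s,s'$ are within distance one of the same word. Then $s$ and $s'$ agree in at least $m-2\geq I-5$ positions.

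Put $k=\lceil(I-5)/2\rceil\geq9$. After exchanging $\bu$ and $\bu'$ if necessary, we find a set $Q$ of $k$ such positions with $\ell_i^{1-s_i}(\bu'-\bu)\geq0$ for $i\in Q$. In view of \eqref{own}, all the $2^k$ words that agree with $s$ outside $Q$ satisfy the hypothesis of \eqref{key}. A given word of $T$ is within distance one of at most $k+1$ of them. Since $I\leq2k+5$, we conclude from \eqref{tau} and \eqref{count} that
\[
2^k\leq(k+1)|T|\leq(k+1)(2I-2)\leq4(k+1)(k+2).
\]
This fails for $k=9$, where it reads $512\leq440$, and hence for all $k\geq9$.
\end{proof}

Example \ref{ex}, Lemma \ref{lem2} and Theorem \ref{thm:crit} together give our main result.

\begin{theorem}\label{thm:main}
For every $I\geq2$,
\[
2^{I-2}+I-1\leq h(2,I)\leq2^{I-2}+I^2+4I .
\]
For $I\geq22$, we have $h(2,I)=2^{I-2}+I-1$.
\end{theorem}

Since (C2) refers only to $\cone(X)$, Theorem \ref{thm:crit} also applies to inhomogeneous problems.

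\begin{corollary}
Let $n\geq21$, and consider finitely many LCPs
\[
\min(\by,\mathbf{M}_k\by+\bq_k)=\mathbf{0},\qquad\by\in\R^n .
\]
If they have no common solution, then some subfamily of at most $2^{n-1}+n$ of them has no common solution. The bound is best possible.
\end{corollary}
\begin{proof}
Pass to a minimal subfamily without a common solution, and let $\by_k\in\R^n_+$ solve all its problems except the $k$th. Put
\[
\bx_k=\begin{pmatrix}1\\ \by_k\end{pmatrix},\qquad
\bA_{\bx_k}=\begin{pmatrix}0&\mathbf{0}^\top\\ \bq_k&\mathbf{M}_k\end{pmatrix}.
\]
A vector $(1,\by^\top)^\top$ lies in $\Sol(\bA_{\bx_k})$ exactly when $\by$ solves the $k$th problem. Every nonzero vector in the cone of the $\bx_k$ has a positive first coordinate. So we have a critical system with $I=n+1$, and Theorem \ref{thm:crit} gives the bound.

In Example \ref{ex}, all matrices have zero first row and all the listed solutions have first coordinate one. Setting $v_1=1$ there gives a minimal family of $2^{n-1}+n$ LCPs without a common solution.
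\end{proof}

\section{Certificate numbers of stochastic $R_0$ tensors}\label{sec4}

\subsection{Tensors of dimension two}
\begin{theorem}\label{thm:two}
For every $N\geq2$, we have $h(N,2)=N+1$.
\end{theorem}
\begin{proof}
Let $\cA_1,\dots,\cA_m$ be a minimal $R_0$ family, and let $\bx_k\in\Delta$ be a common solution for all members except $\cA_k$. These points are distinct. Since $\bx_k\notin\Sol(\cA_k)$, some component of $\cA_k\bx^{N-1}$ is a nonzero binary form of degree $N-1$. It has at most $N-1$ zeros in $\Delta$, and it vanishes at every strictly positive $\bx_l$ with $l\neq k$. If all the points are strictly positive, this gives $m\leq N$. Otherwise choose $k$ with $\bx_k\in\{\be_1,\be_2\}$. Then at most $N-1$ of the points are strictly positive, and $m\leq N+1$.

Conversely, take $N+1$ tensors whose maps $\bx\mapsto\cA\bx^{N-1}$ are
\[
\Big(\prod_{\substack{0\leq l\leq N-1\\ l\neq j}}(x_2-lx_1),\ 0\Big)^{\top}\quad(0\leq j\leq N-1),
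\qquad
\Big(0,\ \prod_{l=1}^{N-1}(lx_1-x_2)\Big)^{\top}.
\]
Consider the $N+1$ rays through $(1,l)^\top$, $0\leq l\leq N-1$, and $(0,1)^\top$. The solution set of the tensor with index $j$ consists of all these rays except the one through $(1,j)^\top$. The solution set of the last tensor consists of all of them except the one through $(0,1)^\top$. So these tensors form a minimal $R_0$ family.
\end{proof}

In particular $h(2,2)=3$, so the exact formula in Theorem \ref{thm:main} needs some restriction on the dimension.

\subsection{A sharp rate in higher dimensions}
Suppose that $\|\cA\|_F\leq1$ for all $\cA\in\K$, and define the \emph{margin} of $\cA(\cdot)$ by
\[
\mu=\min_{\bx\in\Delta}\ \max_{\cA\in\K}\ \|\min(\bx,\cA\bx^{N-1})\|_\infty .
\]
It is positive exactly for stochastic $R_0$ tensors. For $\delta>0$, let $h_\delta(N,I)$ be the supremum of the certificate numbers of such random tensors with $\mu\geq\delta$.

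A net in $\Delta$ gives $h_\delta(N,I)=O(\delta^{-(I-1)})$. The true exponent is less than half of this. The packing argument below adapts the method of Dudley \cite{Dud} and of Bronshtein and Ivanov \cite{BI} for approximating convex bodies by polytopes.

\begin{theorem}\label{thm:rate}
Let $N\geq3$ and $I\geq3$. There are positive constants $c_1,c_2,\delta_0$, depending only on $N$ and $I$, such that
\[
c_1\delta^{-(I-2)/2}\leq h_\delta(N,I)\leq c_2\delta^{-(I-2)/2},\qquad0<\delta\leq\delta_0 .
\]
The lower bound holds already for symmetric tensors. In particular, $h(N,I)=\infty$.
\end{theorem}
\begin{proof}
We begin with the upper bound, for $\delta\leq1$. Choose a set $\K_0\subset\K$ of at most $I^N$ tensors with the same linear span as $\K$. Suppose that $\bx\in\Delta$ lies in $\Sol(\cA)$ for all $\cA\in\K_0$. By linearity, $x_j(\cA\bx^{N-1})_j=0$ for all $\cA\in\K$ and all $j$. Since $\mu\geq\delta$, the point $\bx$ must then lie in one of the sets
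\[
W_j=\Big\{\bx\in\Delta_j:\min_{\cA\in\K}(\cA\bx^{N-1})_j\leq-\delta\Big\}.
\]
It suffices to exclude each $W_j$ by $O(\delta^{-(I-2)/2})$ further realizations.

Fix $j$, and identify the affine hull of $\Delta_j$ isometrically with $\R^{I-2}$. Restrict the functions $\bv\mapsto(\cA\bv^{N-1})_j$, $\cA\in\K$, to this affine space. Their gradients and Hessians are bounded in norm on $\Delta_j$ by some $L=L(N,I)$. For $\bx\in W_j$, let $g_\bx$ be one of these functions with the smallest value at $\bx$, and put
\[
\psi(\bx)=(L+1)\bx-\nabla g_\bx(\bx).
\]
The values of $\psi$ lie in a ball of $\R^{I-2}$ whose radius depends only on $N$ and $I$.

Consider any sequence $\bx_1,\dots,\bx_m$ in $W_j$ with $g_{\bx_a}(\bx_b)\geq0$ whenever $a<b$. For such $\bx=\bx_a$ and $\by=\bx_b$, we have
\[
g_\bx(\by)-g_\by(\by)\geq\delta,\qquad g_\by(\bx)-g_\bx(\bx)\geq0 .
\]
In particular $\bx\neq\by$. Adding these inequalities and using Taylor's formula, we get
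\[
\delta\leq(\nabla g_\bx(\bx)-\nabla g_\by(\by))^\top(\by-\bx)+L\|\by-\bx\|_2^2 .
\]
Therefore
\[
(\psi(\by)-\psi(\bx))^\top(\by-\bx)\geq\delta+\|\by-\bx\|_2^2\geq2\sqrt\delta\,\|\by-\bx\|_2 .
\]
So the points $\psi(\bx_a)$ have mutual distances at least $2\sqrt\delta$, and a comparison of volumes gives $m=O(\delta^{-(I-2)/2})$. Now take a sequence that cannot be extended. For each $\by\in W_j$, some $g_{\bx_a}(\by)$ is negative. Hence the corresponding $m$ realizations have no common solution in $W_j$, as required.

We turn to the lower bound. Let $0<\varepsilon\leq1$ and $\sigma(\bx)=\sum_ix_i$. Consider the forms of degree $N-1$
\[
g_*(\bx)=\sigma(\bx)^{N-1},\qquad
g_{\bo}(\bx)=\sigma(\bx)^{N-3}\big(\|\bx-\sigma(\bx)\bo\|_2^2-\varepsilon^2\sigma(\bx)^2\big),
\]
where $\bo\in\Delta_I$. Define symmetric tensors $\cA_*$ and $\cA_{\bo}$ by
\[
\cA_*\bx^{N-1}=\rho\nabla\big(x_Ig_*(\bx)\big),\qquad
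\cA_{\bo}\bx^{N-1}=\rho\nabla\big(x_Ig_{\bo}(\bx)\big).
\]
Here $\rho=\rho(N,I)\in(0,1]$ is so small that all these tensors have norm at most one. Let the random tensor equal $\cA_*$ with probability $1/2$, and otherwise equal $\cA_{\bo}$ with $\bo$ uniform on $\Delta_I$. Its realizations are exactly the tensors just defined.

Let $\bx\in\Delta$. Since $(\cA_*\bx^{N-1})_I\geq\rho$, we have $\min(x_I,(\cA_*\bx^{N-1})_I)\geq\rho x_I$. For $\bo=\bx+x_I(\be_1-\be_I)\in\Delta_I$, we have
\[
(\cA_{\bo}\bx^{N-1})_I=\rho\big(2x_I^2-\varepsilon^2+x_I\,\partial_Ig_{\bo}(\bx)\big)\leq\rho(Kx_I-\varepsilon^2)
\]
with a constant $K=K(N,I)\geq1$. We use the first estimate when $x_I\geq\varepsilon^2/(2K)$ and the second otherwise. This gives $\mu\geq\rho\varepsilon^2/(2K)$.

For $\bx\in\Delta_I$, we have
\[
\cA_*\bx^{N-1}=\rho\be_I,\qquad
\cA_{\bo}\bx^{N-1}=\rho\big(\|\bx-\bo\|_2^2-\varepsilon^2\big)\be_I .
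\]
Thus $\bx\in\Sol(\cA_*)$, and $\bx\in\Sol(\cA_{\bo})$ unless $\|\bx-\bo\|_2<\varepsilon$. For any $R_0$ family of realizations, the balls of radius $\varepsilon$ about its parameters $\bo$ must therefore cover the $(I-2)$-dimensional simplex $\Delta_I$. This needs at least $c\,\varepsilon^{-(I-2)}$ balls, where $c=c(I)>0$. Taking $\delta_0=\rho/(2K)$ and $\varepsilon=\sqrt{\delta/\delta_0}$ completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec5}
Every stochastic $R_0$ tensor has a finite certificate. For $N,I\geq2$, its size can be bounded in terms of $N$ and $I$ if and only if $N=2$ or $I=2$. By Proposition \ref{prop:erm}, our lower bounds apply to any discretization of the ERM problem by realizations that preserves nonempty and bounded solution sets for all right-hand sides, however the sample is chosen. Thus the matrix theory of \cite{FCF} and the tensor theory of \cite{CQW}, whose statements are parallel, behave differently under discretization.

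The following questions remain open.
\begin{enumerate}[(a)]
\item For $3\leq I\leq21$, Theorem \ref{thm:main} only bounds $h(2,I)$. What are the exact values, and from which dimension on does the formula $2^{I-2}+I-1$ hold?
\item Symmetry does not change the rate in Theorem \ref{thm:rate}, but the matrices in Example \ref{ex} are not all symmetric. What is the largest certificate number of a symmetric stochastic $R_0$ matrix?
\item If every $\Sol(\cA)$, $\cA\in\K$, is convex, then Helly's theorem bounds the certificate number by $I$. Which other classes of structured tensors have certificates of polynomial size?
\end{enumerate}

\end{document}
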